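# Critical excitatory lattices can be controlled below shot noise in one and two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global feedback can hold the mean activity of a critical network of binary neurons near a target. How much noise remains, and could a better controller remove it? We study networks of $N$ excitatory nodes with symmetric coupling, equal total inputs and nonzero weights bounded below, in which all nodes receive the same undelayed control signal. On critical finite-range lattices, we prove that proportional feedback leaves a root-mean-square error of order $N^{-2/3}$ in one dimension, $(N\log N)^{-1/2}$ in two, and $N^{-1/2}$ in three or more. No controller improves these orders, even if it observes every node. We also characterize the vertex-transitive critical networks in this class that beat $N^{-1/2}$. For the nearest-neighbor ring of odd length, we find the order of the optimal error throughout a neighborhood of the critical point. It is $N^{-1/2}$ below criticality and $N^{-1}$ above.

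---

Operating near a critical point is thought to benefit cortical networks [1], but it comes with large fluctuations. Finlinson, Shew, Larremore and Restrepo [2] proposed that feedback could offset this cost. They showed, in the linear regime of a network of binary neurons, that the expected error of a proportional controller vanishes at criticality. An unbiased controller still leaves fluctuations, however. Since the neurons fire stochastically, one might expect these to stay at the shot-noise level $N^{-1/2}$ of $N$ independent nodes. In this Letter we show that critical excitatory lattices in one and two dimensions do better, and that proportional feedback is optimal on them up to a constant factor. The gain comes from the saturation of the transfer function.

Several earlier works bear on this question. Without control, our critical network is a synchronous voter model, whose clustering in low dimensions is classical [3,4]. Voter models with a prescribed noise rate were studied in Refs. [5,6], and critical branching particles with an exactly conserved population in Ref. [7]. Here the noise rate is set by the controller, and the accuracy of conservation is the unknown. Limits valid for arbitrary feedback are known for molecular birth and death processes [8]. Dimension-dependent limits are known for linear networks with local feedback [9], where low dimension is a disadvantage.

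We use the dynamics of Ref. [2]. Node $n$ has state $s_n^t\in\{0,1\}$, and the adjacency matrix is $A=\lambda P$. We assume throughout that $P$ is symmetric and nonnegative with unit row sums, that its nonzero entries are at least $\kappa>0$, and that its graph is connected and not bipartite. Thus $\lambda$ is the largest eigenvalue of $A$. Unlike Ref. [2], we have no inhibitory nodes. Given the past, nodes update independently:
$$
s_n^{t+1}=1\ \text{ with probability }\ \sigma\big[\lambda(P\mathbf s^t)_n+u^t\big],\tag{1}
$$
where $\sigma(x)=\min\{1,\max\{0,x\}\}$. A *controller* is any rule, possibly random, that chooses the number $u^t$ from the entire history up to time $t$. For the activity $S^t=N^{-1}\sum_n s^t_n$ and a fixed target $0<\hat S<1$, its error is
$$
\mathcal E=\limsup_{T\to\infty}\Big[\frac1T\sum_{t<T}\mathbb E(S^t-\hat S)^2\Big]^{1/2}.\tag{2}
$$
Let $\mathcal E_{\rm opt}$ be the infimum over controllers and initial states. Let $\mathcal E_\mu$ be the error, from any initial state, of the proportional controller $u^t=\mu(\hat S-S^t)$ of Ref. [2], with fixed gain $0<\mu<2$.

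The network enters our bounds through
$$
G_n(\varepsilon)=\sum_{t\ge0}(1-\varepsilon)^t(P^{2t})_{nn},\qquad 0<\varepsilon\le\tfrac12.\tag{3}
$$
This counts the expected meetings, within a time of about $1/\varepsilon$, of two independent random walkers started at $n$. Its minimum and maximum over nodes satisfy $1\le G_-\le G_+\le1/\varepsilon$.

We call the network a *$d$-dimensional lattice* if its nodes can be labeled by $(\mathbb Z/\ell\mathbb Z)^d$ so that $(P^2)_{nm}=k(n-m)$, where $k$ is a fixed kernel whose finite support generates $\mathbb Z^d$. One example gives equal weight to a node and its $2d$ neighbors. Another is the *odd ring*, with $P_{n,n\pm1}=1/2$ and $N$ odd, labeled in steps of two. Below, $N$ is sufficiently large, and $c,C$ denote positive constants that depend only on $\kappa,\hat S,\mu$ and $k$. We write $\asymp$ for equality up to such constants.

How small can the error be made? We prove three results. First, for every network as above with $\lambda=1$, and every $0<\varepsilon\le1/2$,
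$$
\mathcal E_\mu\le C\Big[\frac1{\sqrt{NG_-}}+\frac1{N\varepsilon G_-}\Big],\tag{4}
$$
$$
\mathcal E_{\rm opt}\ge\frac{c}{N\varepsilon G_+^{3/2}}\quad\text{provided }\varepsilon G_+\ge N^{-1/2}.\tag{5}
$$
At $\varepsilon=N^{-1/2}$ these give
$$
cG_+^{-3/2}\le\sqrt N\,\mathcal E_{\rm opt}\le\sqrt N\,\mathcal E_\mu\le CG_-^{-1/2}.\tag{6}
$$
In a vertex-transitive network $G_-=G_+=G$. A sequence of such critical networks can therefore be controlled with error $o(N^{-1/2})$ if and only if $G(N^{-1/2})\to\infty$, and then proportional feedback suffices.

Second, on lattices with $\lambda=1$,
$$
\mathcal E_{\rm opt}\asymp\mathcal E_\mu\asymp
\begin{cases}N^{-2/3},&d=1,\\ (N\log N)^{-1/2},&d=2,\\ N^{-1/2},&d\ge3.\end{cases}\tag{7}
$$

Third, there is a constant $c_1>0$ such that on the odd ring, uniformly for $|\lambda-1|\le c_1$,
$$
\mathcal E_{\rm opt}\asymp
\begin{cases}(1-\lambda)^{1/4}N^{-1/2},&\lambda\le1-N^{-2/3},\\ N^{-2/3},&1-N^{-2/3}\le\lambda\le1+N^{-1/3},\\ (\lambda-1)^{-1}N^{-1},&\lambda\ge1+N^{-1/3}.\end{cases}\tag{8}
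$$
We prove Eq. (8) on every one-dimensional lattice, apart from the upper bound in its last line.

The exponent $2/3$ has a simple heuristic explanation. At $\lambda=1$ an uncontrolled node whose inputs all agree is deterministic, so noise arises only at domain boundaries. A control signal of size $\mathcal E$ seeds new domains at rate $\mathcal E$, which in one dimension sustains a boundary density $\mathcal E^{1/2}$. Balancing $\mathcal E^2\sim\mathcal E^{1/2}/N$ gives $N^{-2/3}$. The main difficulty in the proof is to exclude controllers that keep boundaries scarce, for instance by acting in rare bursts.

We begin with facts that hold for every controller. Put $\rho=\min\{\hat S,1-\hat S\}$, $\gamma=(1-\lambda)^+$ and $\omega=(\lambda-1)^+$, and assume $\gamma,\omega\le c_0$ for a small constant $c_0$. We may take $|u^t|\le2$ without changing the dynamics. Average the law of $(\mathbf s^t,u^t,\mathbf s^{t+1})$ over $t<T$, and take a weak limit along a subsequence that realizes Eq. (2). This gives a steady-state step $(\mathbf s,u,\mathbf s')$ in which $\mathbf s$ and $\mathbf s'$ have the same law. It obeys Eq. (1), because the transition probabilities are continuous in $u$.

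We write $\langle\cdot\rangle$ and $\Pr$ for steady-state averages and probabilities, $E$ for expectation given $(\mathbf s,u)$, and an overbar for the average over nodes. Primes refer to $\mathbf s'$. Define
$$
\mathbf a=P\mathbf s,\quad p_n=\sigma(\lambda a_n+u),\quad v=\overline{a(1-a)},\quad w=\overline{p(1-p)}.
$$
Note that $\bar a=S$. With $X=S-\hat S$, $\tilde X=EX'$ and $Z=E[X'^2]$, independence gives
$$
Z=\tilde X^2+w/N,\qquad\langle X^2\rangle=\langle Z\rangle=\mathcal E^2.\tag{9}
$$

A node with $a_n=0$ fires with probability $\alpha=\sigma(u)$. A node with $a_n=1$ stays silent with probability $\beta=1-\sigma(\lambda+u)$. The *seeding rate* $\nu=\alpha+\beta$ lies in $[\gamma,1]$. We call all other nodes *mixed*. They have $\kappa\le a_n\le1-\kappa$, so their fraction is at most $2v/\kappa$. The function $\sigma(\lambda a+u)-a$ runs from $\alpha$ at $a=0$ to $-\beta$ at $a=1$, with slope at most $\omega$. Hence
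$$
|p_n-a_n|\le\nu+\omega\,\mathbf 1\{n\text{ is mixed}\}.\tag{10}
$$
If $\alpha>0$, then $p_n\ge\sigma(a_n+\alpha)-\gamma\ge a_n+\alpha(1-a_n)-\gamma$, so $\alpha(1-S)\le\tilde X-X+\gamma$. Symmetrically, $\beta>0$ implies $\beta S\le X-\tilde X+\gamma$. Therefore
$$
\nu\le C(\gamma+|X|+|\tilde X|),\qquad\langle\nu^2\rangle\le C(\gamma+\mathcal E)^2.\tag{11}
$$

Call a step *calm* if $|X|,|\tilde X|\le c_0$. A step fails to be calm with probability at most $C\mathcal E^2$. We fix $c_0$ so that calm steps have $\min\{S,1-S\}\ge\rho/2$, $\nu\le\rho/8$ and $\nu+\omega\le\kappa/2$. By Eq. (10), they then satisfy
$$
p_n\ge a_n/2,\qquad1-p_n\ge(1-a_n)/2,\qquad w\ge v/4.\tag{12}
$$
Since $P^2$ is irreducible, a calm step has at least one mixed node, so $v\ge\kappa/(2N)$. Together with Eq. (9), these facts give
$$
\langle v\rangle\le CN\mathcal E^2,\qquad\mathcal E\ge c/N.\tag{13}
$$

We now measure how finely active and inactive nodes are interspersed on the time scale $1/\varepsilon$. For $\mathbf x\in[0,1]^N$ let
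$$
\phi(\mathbf x)=\phi_\varepsilon(\mathbf x)=\frac1N\mathbf x^\top R(\mathbf 1-\mathbf x),\qquad R=\varepsilon[I-(1-\varepsilon)P^2]^{-1}.\tag{14}
$$
The matrix $R$ is symmetric and stochastic, with $R_{nn}=\varepsilon G_n$. Its eigenvalues lie in $[0,1]$ and are nondecreasing in $\varepsilon$. It follows that $\phi_\varepsilon$ is nonincreasing in $\varepsilon$, that $|\partial\phi/\partial x_n|\le1/N$, and that
$$
\overline{x(1-x)}\le\phi(\mathbf x)\le\bar x(1-\bar x).
$$
From $R=\varepsilon I+(1-\varepsilon)PRP$ we get $\phi(\mathbf s)=(1-\varepsilon)\phi(\mathbf a)$. Independence of the updates gives $E\phi(\mathbf s')=\phi(\mathbf p)-N^{-1}\sum_nR_{nn}p_n(1-p_n)$. Subtracting,
$$
E\phi(\mathbf s')-\phi(\mathbf s)=\varepsilon\phi(\mathbf a)-\frac\varepsilon N\sum_nG_np_n(1-p_n)+J,\tag{15}
$$
where $J=\phi(\mathbf p)-\phi(\mathbf a)$. Without $J$, this is a resolvent form of the usual two-point equation of the voter model [4]. By Eq. (10),
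$$
|J|,\ |\tilde X-X|\le\nu+C\omega v.\tag{16}
$$

The upper bounds follow quickly. Suppose that a controller satisfies $N\mathcal E^2\le C\langle w\rangle$. The left side of Eq. (15) averages to zero, so Eqs. (11), (13) and (16) give
$$
\varepsilon G_-\langle w\rangle\le\varepsilon/4+C(\gamma+\mathcal E)+C\omega\langle w\rangle.
$$
If $\gamma\le\varepsilon$ and $\omega\le c\,\varepsilon G_-$ with $c$ small, this implies $NG_-\mathcal E^2\le C(1+\mathcal E/\varepsilon)$. Solving the quadratic inequality bounds $\mathcal E$ by the right side of Eq. (4).

Proportional feedback at $\lambda=1$ satisfies the supposition. If $X<0$, then $0<u<2$, and $p_n-a_n=\min\{u,1-a_n\}$ lies between $u(1-a_n)/2$ and $u$. Thus $\rho u/2\le\tilde X-X\le u$. The case $X>0$ is symmetric. Hence $|\tilde X|\le r|X|$ with $r=\max\{1-\mu\rho/2,|1-\mu|\}<1$, and Eq. (9) gives $(1-r^2)N\mathcal E^2\le\langle w\rangle$. This proves Eq. (4). For $\lambda\ne1$ we instead choose $u$ so that $\bar p=\hat S$, which is possible by continuity. Then $N\mathcal E^2=\langle w\rangle$ exactly.

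On lattices, for $1/N\le\varepsilon\le1/2$, we have (see the Supplemental Material)
$$
G(\varepsilon)\asymp\varepsilon^{-1/2}\ \ (d=1),\qquad\log(1/\varepsilon)\ \ (d=2),\qquad1\ \ (d\ge3).\tag{17}
$$
For $d\ge2$ take $\varepsilon=N^{-1/2}$. For $d=1$ and $\omega\le N^{-1/3}$, take $\varepsilon=\max\{\gamma,CN^{-2/3}\}$ with $C$ large. This proves the upper bounds in Eq. (7) and in the first two lines of Eq. (8).

We turn to lower bounds, and from here on the controller is arbitrary. We first show that a small signal of either sign breaks up large domains. Let $q_n=\alpha+(1-\nu)a_n$. This equals $p_n$ except at mixed nodes, so $\overline{|p-q|}\le C(\nu+\omega)v$. Since $1-q_n=\beta+(1-\nu)(1-a_n)$,
$$
\phi(\mathbf q)=\alpha\beta+(1-\nu)[\alpha(1-S)+\beta S]+(1-\nu)^2\phi(\mathbf a).
$$
Consequently
$$
J\ge\alpha(1-S)+\beta S-\nu^2-2\nu\phi(\mathbf a)-C(\nu+\omega)v.\tag{18}
$$

For $\lambda\le1$ we average this inequality. We have
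$$
\alpha(1-S)+\beta S=2\nu S(1-S)+(1-2S)(\bar q-S),
$$
and $\bar q-S$ differs from $E[S'-S]$ by at most $C\nu v$. Stationarity of $S(1-S)$ gives $\langle(1-2S)(S'-S)\rangle=\langle(S'-S)^2\rangle\ge0$. By Cauchy–Schwarz, $v^2\le v$, and Eqs. (11) and (13), $\langle\nu v\rangle\le C(\gamma+\mathcal E)\sqrt N\mathcal E$. Inserting these facts in the average of Eq. (15) yields
$$
\varepsilon\langle\phi(\mathbf a)\rangle+2\big\langle\nu[S(1-S)-\phi(\mathbf a)]\big\rangle\le\varepsilon G_+N\mathcal E^2+C(\gamma+\mathcal E)(\gamma+\sqrt N\mathcal E).\tag{19}
$$
The quantity in square brackets is nonnegative.

Equation (19) settles the subcritical case. Take $\varepsilon=\gamma>0$. Since $\nu\ge\gamma$, the left side is at least $\gamma\langle S(1-S)\rangle\ge\gamma(\rho/2-\mathcal E)$. If $\mathcal E\le\gamma$, it follows that $\rho/2\le G_+N\mathcal E^2+C\gamma+C\sqrt N\mathcal E$. For $\gamma\le c_1$, with $c_1\le c_0$ small, we conclude that
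$$
\mathcal E_{\rm opt}\ge c\min\big\{\gamma,\,[NG_+(\gamma)]^{-1/2}\big\}.\tag{20}
$$
With Eq. (17), this is the lower bound in the first line of Eq. (8).

At and above criticality more is needed, because the seeding rate may be very small. We show that accurate control would make a small $\phi$ grow exponentially, which is impossible in a steady state. Set
$$
g=\varepsilon G_+\ge\varepsilon,\qquad y_*=\frac1{Ng},\qquad L=\eta y_*,\qquad\theta=\frac\rho{12},
$$
where $\eta\le1/2$ is a small constant to be chosen. We will only use values of $\varepsilon$ with $g\ge N^{-1/2}$. The lower bounds we seek are at most of order $y_*$, so they follow from Eq. (13) if $g>\eta$. We may therefore assume $g\le\eta$, and then $1/N\le L\le y_*\le N^{-1/2}$. Consider
$$
Y=\Psi(\mathbf s)+\theta h(X)+y_*,\qquad h(x)=\sqrt{L^2+x^2}.\tag{21}
$$
Here $\Psi$ is either $\phi_\varepsilon$ or $\phi_\varepsilon-\theta\phi_{K\varepsilon}$, with $K\ge1$ and $K\varepsilon\le1/2$. In both cases $\phi/2\le\Psi\le\phi$. The purpose of $h$ is that uncorrected noise increases it, while correcting the noise increases $\phi$.

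For a small constant $y_0$, let $V$ be a capped logarithm, defined by $dV/dy=(1/y-1/y_0)^+$. Put
$$
\tilde Y=EY',\qquad\chi=(1-\tilde Y/y_0)^+,\qquad D=EV(Y')-V(Y).
$$
Stationarity gives $\langle D\rangle=0$, and $1/N\le Y\le2$ gives $D\ge-\log(2N)$. The Supplemental Material proves three estimates:
$$
\phi(\mathbf a)\ge cy_*\quad\text{on calm steps},\tag{22}
$$
$$
Eh(X')\ge h(\tilde X)+\frac{gw}{72\eta}\mathbf 1\{Z\le L^2\},\tag{23}
$$
$$
D\ge\frac{\chi(\tilde Y-Y)-4gw}{\tilde Y}.\tag{24}
$$

Because $w\le\phi(\mathbf p)$ and $g\le1/2$, we have $\tilde Y\ge[\phi(\mathbf p)-gw]/2\ge\phi(\mathbf p)/4$. On calm steps Eq. (12) gives $\phi(\mathbf p)\ge\phi(\mathbf a)/4$. Using also Eqs. (16) and (22) and $v\le\phi(\mathbf a)$, we find that calm steps satisfy
$$
\tilde Y\ge\max\Big\{\frac w4,\frac{\phi(\mathbf a)}{16}\Big\},\qquad\text{and}\qquad\tilde Y\le C[\phi(\mathbf a)+\nu]\ \text{ if }Z\le L^2.\tag{25}
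$$
By Eqs. (18) and (25), we can fix $y_0$ so small that
$$
J\ge3\theta\nu-C\omega v\quad\text{on calm steps with }\tilde Y<y_0.\tag{26}
$$
Call a step *good* if it is calm, $Z\le L^2$ and $\tilde Y\le y_0/2$. Markov's inequality and $\langle\tilde Y\rangle=\langle Y\rangle$ give
$$
1-\Pr(\text{good})\le C\big[\mathcal E/L+\langle\phi(\mathbf a)\rangle+N^{-1/2}\big].\tag{27}
$$
The constants in Eqs. (22)–(27) do not depend on $\eta$ or $K$.

To prove Eq. (5), let $\lambda=1$, $\Psi=\phi$ and $\eta=\theta/648$. On calm steps with $\tilde Y<y_0$, Eqs. (15), (16), (23) and (26) give
$$
\tilde Y-Y\ge\varepsilon\phi(\mathbf a)+\theta\nu-gw+9gw\,\mathbf 1\{Z\le L^2\}.
$$
Good steps have $\chi\ge1/2$, so Eqs. (24) and (25) give $D\ge c\varepsilon$ on them. Every calm step has $D\ge-5gw/\tilde Y$. We bound this below by $-20g$ when $Z>L^2$, and by $-10gw/y_0$ when $\tilde Y>y_0/2$. Averaging over all steps,
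$$
c\varepsilon\Pr(\text{good})\le C\mathcal E^2\big[g/L^2+gN+\log N\big]\le CN^2g^3\mathcal E^2,
$$
where we used $g\ge N^{-1/2}$. Thus $\Pr(\text{good})\le C\zeta$, with $\zeta=N^2g^3\mathcal E^2/\varepsilon$.

On the other hand, $g\ge\varepsilon$ gives $(\mathcal E/L)^2\le C\zeta$, and Eq. (19) gives $\langle\phi(\mathbf a)\rangle\le(gN+C\sqrt N)\mathcal E^2/\varepsilon\le C\zeta$. Equation (27) becomes $1\le C(\zeta+\sqrt\zeta+N^{-1/2})$. Hence $\zeta\ge c$, which is Eq. (5). The lower bounds in Eq. (7) follow for $d\ge3$ with $\varepsilon=N^{-1/2}$, and for $d=2$ with $\varepsilon=CN^{-1/2}/\log N$ and $C$ large.

In one dimension Eq. (5) is not sharp, because the loss on steps with $Z>L^2$ is too large. We remove this loss by taking $\Psi=\phi_\varepsilon-\theta\phi_{K\varepsilon}$, which reverses the sign of the noise term in Eq. (15). Let $|\lambda-1|\le c_0$ and $\varepsilon=\max\{N^{-2/3},\omega^2\}$. By Eq. (17), $g\asymp\sqrt\varepsilon$, $y_*\le C\varepsilon$ and $K\varepsilon G(K\varepsilon)\ge c\sqrt K\,g$. On calm steps we also have $\omega v\le Cgw$.

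Apply Eq. (15) at both scales, bounding $J$ by Eq. (26) at scale $\varepsilon$ and by Eq. (16) at scale $K\varepsilon$. For a sufficiently large constant $K$, calm steps with $\tilde Y<y_0$ satisfy
$$
\tilde Y-Y\ge-K\varepsilon\phi(\mathbf a)+\theta\nu+8gw+\frac{\theta gw}{72\eta}\mathbf 1\{Z\le L^2\}.\tag{28}
$$
We fix this $K$ and require $\eta\le1/(2K)$, which ensures $K\varepsilon\le1/2$. The last ingredient is that each domain wall affects only nodes within a typical distance $\varepsilon^{-1/2}$. As shown in the Supplemental Material,
$$
\phi(\mathbf a)\le Cv/\sqrt\varepsilon\qquad(d=1).\tag{29}
$$

By Eqs. (24), (25) and (28), every calm step has $D\ge-16K\varepsilon-8gw/y_0$. On good steps, Eqs. (12) and (29) give $gw\ge c\varepsilon\phi(\mathbf a)$. Since $\varepsilon\le\eta$, such steps have
$$
D\ge-16K\varepsilon+c\,\frac{\nu+(\varepsilon/\eta)\phi(\mathbf a)}{\nu+\phi(\mathbf a)}\ge-16K\varepsilon+\frac{c\varepsilon}\eta.
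$$
Averaging over all steps gives $(c\varepsilon/\eta)\Pr(\text{good})\le16K\varepsilon+CgN\mathcal E^2$.

Now put $\zeta=\mathcal E/y_*$. Then $gN\mathcal E^2=\zeta^2y_*\le C\zeta^2\varepsilon$, so $\Pr(\text{good})\le C\eta(1+\zeta^2)$. Equations (13) and (29) give $\langle\phi(\mathbf a)\rangle\le CgN\mathcal E^2/\varepsilon\le C\zeta^2$. Equation (27) therefore yields
$$
1\le C\eta(1+\zeta^2)+C(\zeta/\eta+\zeta^2+N^{-1/2}),
$$
with $C$ independent of $\eta$. Fixing $\eta$ small forces $\zeta\ge c$, that is,
$$
\mathcal E_{\rm opt}\ge c\min\{N^{-2/3},(N\omega)^{-1}\}.\tag{30}
$$
This completes Eq. (7) and all the lower bounds in Eq. (8).

It remains to attain $(N\omega)^{-1}$ on the odd ring when $\omega\ge N^{-1/3}$. Above criticality, every signal $u\in[-\omega,0]$ has $\nu=0$, so it moves domain walls without creating new ones. We use this to steer a single domain, as Sakaguchi did in deterministic bistable media [10]. The resulting wall dynamics is that of compact clusters in the Domany–Kinzel automaton [11].

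Let $M=NS$. Choose $u=0$ if $M<N\hat S$, and $u=-\omega$ otherwise. Suppose that the active set is $\{n,n+2,\dots,n+2M-2\}$, with $0<M<N$. At the next step the $M-1$ nodes between these are active. The two end nodes $n-1$ and $n+2M-1$ fire independently, each with probability $r_M=(1+\omega)/2$ below the target and $r_M=(1-\omega)/2$ otherwise. No other node fires. The active set keeps its form, and $M$ rises by one with probability $r_M^2$ and falls by one with probability $(1-r_M)^2$.

If $M=0$, apply $u=1/N$. This creates exactly one active node with probability at least $1/e$. If it does not, silence the network with $u=-2$ and try again. If $M=N$, create exactly one inactive node in the same way, using $u=-\omega-1/N$ and resetting with $u=1$. Each restart takes at most $2e$ steps on average. One initial step with $u=-2$ removes any dependence on the initial state.

Counting each restart as a single step, $M$ is a birth and death chain reflected at $0$ and $N$. By detailed balance, its stationary law $\pi$ decreases by a factor $[(1-\omega)/(1+\omega)]^2$ per interior step away from the two states nearest the target on either side. Also $\pi(0)\le\pi(1)$ and $\pi(N)\le\pi(N-1)$. Normalizing gives $\pi(M)\le C\omega e^{-4\omega|M-N\hat S|}$. Hence
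$$
\mathcal E^2\le\sum_M\pi(M)(M/N-\hat S)^2+C[\pi(0)+\pi(N)]\le\frac{C}{(N\omega)^2},
$$
which completes the proof of Eq. (8).

In summary, we found the order of the fluctuations that remain when a critical excitatory lattice is controlled by one global signal. In one and two dimensions they lie below shot noise. In every dimension, measuring $S$ and responding proportionally is as good, up to a constant, as any use of the full state. On the odd ring the critical window is asymmetric, with width $N^{-2/3}$ below $\lambda=1$ and $N^{-1/3}$ above it. The best precision there is reached on the supercritical side, by a controller tuned to $\lambda$.

These results concern orders of magnitude, and they assume exact, undelayed measurements and no inhibition. We do not know whether some critical network in our class beats the exponent $2/3$, or how much of the gain survives when inhibitory nodes are added.

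---

[1] W. L. Shew and D. Plenz, The Neuroscientist **19**, 88 (2013).

[2] K. Finlinson, W. L. Shew, D. B. Larremore, and J. G. Restrepo, arXiv:1912.06690 (2019); Physical Review Research **2**, 033450 (2020).

[3] P. Clifford and A. Sudbury, Biometrika **60**, 581 (1973).

[4] R. A. Holley and T. M. Liggett, Annals of Probability **3**, 643 (1975).

[5] B. L. Granovsky and N. Madras, Stochastic Processes and their Applications **55**, 23 (1995).

[6] R. Pymar and N. Rivera, arXiv:2112.01478 (2021).

[7] C. de Mulatier, E. Dumonteil, A. Rosso, and A. Zoia, arXiv:1509.05232 (2015).

[8] I. Lestas, G. Vinnicombe, and J. Paulsson, Nature **467**, 174 (2010).

[9] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, IEEE Transactions on Automatic Control **57**, 2235 (2012).

[10] H. Sakaguchi, arXiv:nlin/0108040 (2001).

[11] E. Domany and W. Kinzel, Physical Review Letters **53**, 311 (1984).

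[12] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013), Theorem 3.1.

## Supplemental Material

*Proof of Eq. (17).* Fourier transformation on the torus gives
$$
G(\varepsilon)=\frac1N\sum_x\frac1{\varepsilon+(1-\varepsilon)[1-\hat k(x)]},
$$
where $x$ runs over $(2\pi/\ell)\mathbb Z^d\cap(-\pi,\pi]^d$. The kernel $k$ is symmetric and its finite support generates $\mathbb Z^d$, so $1-\hat k(x)\asymp|x|^2$. Grouping frequencies into shells,
$$
G(\varepsilon)\asymp\frac1{N\varepsilon}+\frac1N\sum_{1\le j\le\ell/2}\frac{j^{d-1}}{\varepsilon+(j/\ell)^2}.
$$
Splitting the sum at $j=\ell\sqrt\varepsilon$ gives the three stated orders.

*Proof of Eq. (22).* Let $\mathbf b=R\mathbf s$ and
$$
Q(\mathbf f)=\mathbf f^\top(I-P^2)\mathbf f=\tfrac12\sum_{n,m}(P^2)_{nm}(f_n-f_m)^2.
$$
Since $\varepsilon(\mathbf s-\mathbf b)=(1-\varepsilon)(I-P^2)\mathbf b$,
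$$
\varepsilon N\phi(\mathbf s)=\varepsilon\,\mathbf s^\top(\mathbf s-\mathbf b)=\varepsilon|\mathbf s-\mathbf b|^2+(1-\varepsilon)Q(\mathbf b).
$$
Put $f_n=\min\{b_n,1-b_n\}$. Then $0\le f_n\le|s_n-b_n|$ and $Q(\mathbf f)\le Q(\mathbf b)$. For every $n$, Cauchy–Schwarz gives
$$
\varepsilon N\phi(\mathbf s)\ge\mathbf f^\top[I-(1-\varepsilon)P^2]\mathbf f\ge f_n^2/G_n.
$$
If some $f_n\ge\rho/4$, this shows $\phi(\mathbf s)\ge cy_*$.

Otherwise every $b_n$ is within $\rho/4$ of $0$ or of $1$. Both kinds of node occur, since $\bar b=S\in[\rho/2,1-\rho/2]$. Irreducibility of $P^2$ then gives a pair with $(P^2)_{nm}\ge\kappa^2$ and $|b_n-b_m|\ge1/2$. Thus $\varepsilon N\phi(\mathbf s)\ge\kappa^2/8\ge\kappa^2/(8G_+)$. In both cases $\phi(\mathbf a)\ge\phi(\mathbf s)\ge cy_*$.

*Proof of Eq. (23).* If $Z>L^2$, this is Jensen's inequality. Otherwise $|\tilde X|\le L$, and $\xi=X'-\tilde X$ has variance $\tau^2=w/N\le L^2$. The function $h$ is convex, with $h''\ge1/(12L)$ on $[-2L,2L]$. Therefore
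$$
h(\tilde X+\xi)\ge h(\tilde X)+h'(\tilde X)\xi+\frac{\xi^2}{24(L+|\xi|)}.
$$
The variable $\xi$ is a sum of independent centered terms bounded by $1/N\le L$. Hence $E\xi^4\le3\tau^4+\tau^2/N^2\le4L^2\tau^2$, and so $E|\xi|^3\le2L\tau^2$. For $\tau>0$, Cauchy–Schwarz gives
$$
E\frac{\xi^2}{L+|\xi|}\ge\frac{\tau^4}{L\tau^2+E|\xi|^3}\ge\frac{\tau^2}{3L}=\frac{gw}{3\eta}.
$$
The case $\tau=0$ is trivial.

*Proof of Eq. (24).* The function $V(y)-\log y$ has derivative $-1/\max\{y,y_0\}$, so it is convex. Combining this with $\log(z/y)\ge1-y/z$ gives
$$
V(z)\ge V(y)+\frac{dV}{dy}(y)\,(z-y)-\frac{(z-y)^2}{yz}.
$$
Take $y=\tilde Y$ and $z=Y'\ge y_*$, and apply $E$. This yields
$$
EV(Y')\ge V(\tilde Y)-\frac{\operatorname{Var}(Y'\mid\mathbf s,u)}{\tilde Yy_*}.
$$
The Efron–Stein inequality [12] bounds the variance of a function of independent variables by the sum of its expected variances in each variable separately. Changing one node changes $Y'$ by at most $(1+2\theta)/N\le2/N$. Hence $\operatorname{Var}(Y'\mid\mathbf s,u)\le4w/N=4gwy_*$. Finally, concavity of $V$ gives $V(\tilde Y)-V(Y)\ge\chi(\tilde Y-Y)/\tilde Y$.

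*Proof of Eq. (29).* In the lattice labeling, let $W=N^{-1}\sum_n|s_{n+1}-s_n|$ be the density of domain walls. We have
$$
\phi(\mathbf s)=\frac1{2N}\sum_{n,m}R_{nm}|s_n-s_m|,\qquad v=\frac1{2N}\sum_{n,m}(P^2)_{nm}|s_n-s_m|.
$$
The kernel $R$ describes a geometric number of centered, bounded steps, with mean number less than $1/\varepsilon$. Its mean absolute displacement is therefore at most $C/\sqrt\varepsilon$, and the triangle inequality gives $\phi(\mathbf s)\le CW/\sqrt\varepsilon$. A unit displacement is a sum of boundedly many steps in the support of $k$, so the triangle inequality also gives $W\le Cv$. Since $\phi(\mathbf a)\le2\phi(\mathbf s)$, Eq. (29) follows.
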